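\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Guarantees for $p$-Sparsified Sketches\\ via Gaussian Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sketched kernel machine remains accurate when its sketch has a spectral property called $K$-satisfiability.
El Ahmad, Laforgue and d'Alch\'e-Buc established this property for sparsified Gaussian and Rademacher matrices, using two covering arguments, Bernstein's inequality, Gaussian concentration and Talagrand's inequality.
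We derive their theorem, with its stated constant, from one moment computation.
The proof takes about a page, treats both distributions and both halves of the property together, and uses no covering and no concentration theorem.
It also lowers the required sketch size from order $d_n/p^2$ to order $d_n/p$, where $d_n$ is the statistical dimension and $p$ the density of the sketch.
As a complement, we obtain the accompanying excess risk bounds from a single orthogonal projection.
\end{abstract}

\section{Introduction}

Training a kernel machine on $n$ points involves a dense $n\times n$ Gram matrix $K$.
Sketching reduces the cost by confining the coefficients of the estimator to the row space of a matrix $S\in\reals^{s\times n}$, with $s$ much smaller than $n$.
\citet{yang} identified two inequalities on $S$, together named $K$-satisfiability, under which ridge regression loses little accuracy, and verified them for Gaussian sketches.
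\citet{elahmad} extended the analysis to Lipschitz losses and vector outputs.
Their central result on sketches (Theorem~5 there) is that $K$-satisfiability survives when each entry of a Gaussian or Rademacher matrix is kept only with probability $p$.

Their proof treats the two inequalities separately.
The first requires a covering of a ball in dimension $d_n$ and Bernstein's inequality.
The second requires a covering in dimension $s$, a conditioning on the sparsity pattern, and a concentration theorem for Lipschitz functions, which differs between the two distributions.
General bounds on sample covariance matrices offer another route, but they have prerequisites of their own and do not give the stated constant.
The shortest proof of such a bound that we know is due to \citet{bahmani}, and ours has the same outline.
We show that its two substantial steps, an anti-concentration estimate and an appeal to Lata{\l}a's moment theorem, can both be removed.
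In their place we use twice the fact that a linear form in a Gaussian vector is Gaussian.

\paragraph{Contributions.}
Our aim is an analysis of $p$-sparsified sketches that can be checked from first principles.
\begin{itemize}
\item We prove the $K$-satisfiability theorem at full strength, with explicit constants and a better dependence on $p$ (Theorem~\ref{thm:main}). This is our main result. Its entire proof is Appendix~\ref{apx:main}, which uses only Gaussian moments and the inequalities of Jensen, Cauchy--Schwarz and Markov.
\item We give a short, separate proof that $K$-satisfiability yields excess risk bounds, for scalar and vector outputs at once (Theorem~\ref{thm:risk}).
\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|_2$, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $A_{i:}$ for row $i$ of a matrix $A$, seen as a column vector.
Given a loss $\ell$ and a predictor $f$, we set $\ell_f(x,y)=\ell(f(x),y)$.
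For a function $\varphi$ of $(x,y)$, $\E[\varphi]$ is its mean under the data distribution and $\E_n[\varphi]$ its mean over the sample.

\section{Sketched Kernel Machines with Lipschitz Losses}

This section recalls the setting of \citet{elahmad} and shows what $K$-satisfiability provides.

Let $(x_i,y_i)_{i\le n}$ be an i.i.d.\ sample in $\mathcal X\times\mathcal Y$, with $\mathcal Y\subset\reals^d$.
Let $k$ be a scalar kernel, $K=(k(x_i,x_j))_{i,j}$ its Gram matrix, and $M\in\reals^{d\times d}$ a positive semidefinite matrix.
We denote by $\cH$ the reproducing kernel Hilbert space of $kM$, in which $\langle f,k(\cdot,x)M\alpha\rangle_\cH=f(x)^\top\alpha$, and by $\cB$ its unit ball.
Scalar regression is the case $d=1$, $M=1$.

\begin{definition}[Sketched estimator]
For $S\in\reals^{s\times n}$ and $\lambda_n>0$, the estimator $\tilde f_s$ minimizes $\E_n[\ell_f]+\frac{\lambda_n}{2}\|f\|_\cH^2$ over
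\[
\cH_S=\Big\{\sum_{j=1}^n k(\cdot,x_j)M[S^\top\Gamma]_{j:}\ :\ \Gamma\in\reals^{s\times d}\Big\}.
\]
\end{definition}

We exclude the trivial case $K=0$ and diagonalize $K/n=UDU^\top$, with eigenvalues $\mu_1\ge\dots\ge\mu_n$.
The critical radius $\delta_n^2$ is the least positive number satisfying
\begin{equation}\label{eq:radius}
\sum_{j=1}^n\min(\delta_n^2,\mu_j)\le n\delta_n^4 .
\end{equation}
The statistical dimension $d_n$ is the first index $j$ with $\mu_j\le\delta_n^2$, or $n$ if there is none.
Let $U_1$ consist of the first $d_n$ columns of $U$ and $U_2$ of the others, and let $D_2=\operatorname{diag}(\mu_{d_n+1},\dots,\mu_n)$.

\begin{definition}[$K$-satisfiability, \citealp{yang}]
The matrix $S$ is $K$-satisfiable for $c>0$ when
\begin{equation}\label{eq:Ksat}
\big\|(SU_1)^\top SU_1-I_{d_n}\big\|_\op\le\frac12
\qquad\text{and}\qquad
\big\|SU_2D_2^{1/2}\big\|_\op\le c\,\delta_n .
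\end{equation}
\end{definition}

The risk bounds are stated under the following assumptions. None of them is needed in Section~\ref{sec:sketch}.

\begin{assumption}\label{as:min}
The risk $\E[\ell_f]$ has a minimizer $f^*$ over $\cH$.
\end{assumption}
\begin{assumption}\label{as:ball}
Both $f^*$ and $\tilde f_s$ belong to $\cB$. For $\tilde f_s$, this may also be imposed as a constraint.
\end{assumption}
\begin{assumption}\label{as:kernel}
The kernel $k$ is bounded by $\kappa$. Hence $\|f(x)\|_2\le\rho:=(\kappa\|M\|_\op)^{1/2}$ for $f\in\cB$.
\end{assumption}
\begin{assumption}\label{as:lip}
Each function $\ell(\cdot,y)$ is $L$-Lipschitz on the ball of radius $\rho$.
\end{assumption}

\begin{theorem}\label{thm:risk}
Suppose that Assumptions~\ref{as:min}--\ref{as:lip} hold, and let $\delta\in(0,1)$.
Set $\beta=2L\rho$; if $\ell_f$ has values in $[0,1]$ for all $f\in\cB$, one may instead take $\beta=3$.
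With probability at least $1-\delta$ over the sample, every $S$ that is $K$-satisfiable for $c$ gives
\begin{equation}\label{eq:risk}
\E[\ell_{\tilde f_s}]-\E[\ell_{f^*}]\le L\eta+\frac{\lambda_n}{2}+6L\sqrt{\frac{\kappa\Tr M}{n}}+\beta\sqrt{\frac{2\log(1/\delta)}{n}},
\end{equation}
where $\eta^2=(1+2c^2)\|M\|_\op\,\delta_n^2$.
If $\ell(z,y)=\|z-y\|_2^2/2$ and $\mathcal Y$ lies in the unit ball, the same statement holds with $L=1+\rho$ and with $\eta^2/2$ in place of $L\eta$.
\end{theorem}

\begin{proof}[Proof sketch]
We compare $\tilde f_s$ with the orthogonal projection of $f^*$ onto $\cH_S$.
The sample values of the projection residual are annihilated by $S$, and \eqref{eq:Ksat} then forces their mean square to be at most $\eta^2$.
A standard uniform deviation bound concludes. See Appendix~\ref{apx:risk}.
\end{proof}

\begin{remark}
Since $1+2c^2\le(1+\sqrt6c)^2$, Theorem~\ref{thm:risk} implies all four inequalities in Theorems~2 and~4 of \citet{elahmad} whenever $\beta\le4$.
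This covers losses with values in $[0,1]$, a condition that their proofs use through their Lemma~1 although their statements omit it.
Some such condition is necessary, see Appendix~\ref{apx:bounded}.
\end{remark}

\section{$K$-Satisfiability of $p$-Sparsified Sketches}\label{sec:sketch}

We come to the main result. From now on $K$ is fixed, and only the sketch is random.

\begin{definition}[\citealp{elahmad}]
Let $p\in(0,1]$. A $p$-sparsified sketch $S\in\reals^{s\times n}$ has entries $S_{ij}=B_{ij}R_{ij}/\sqrt{sp}$, where the $B_{ij}$ are Bernoulli variables of parameter $p$, the $R_{ij}$ are all Rademacher or all standard Gaussian, and all these variables are independent.
\end{definition}

\begin{theorem}\label{thm:main}
Let $S$ be a $p$-sparsified sketch with $s\ge\max(1500\,d_n/p,\ n\delta_n^2)$.
With probability at least $1-4e^{-sp/1500}$, it is $K$-satisfiable for $c=\sqrt{1+20/p}$.
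\end{theorem}

Theorem~5 of \citet{elahmad} assumes $s\ge\max(C_0d_n/p^2,\,n\delta_n^2)$.
It asserts $K$-satisfiability for $c=\frac{2}{\sqrt p}(1+\sqrt{\log5})+1$ with probability at least $1-C_1e^{-sc(p)}$, where $C_0,C_1$ are universal and $c(p)$ increases with $p$.
Since $4(1+\sqrt{\log 5})^2>20$, it follows from Theorem~\ref{thm:main} with $C_0=1500$, $C_1=4$ and $c(p)=p/1500$.

\begin{proof}[Proof sketch]
Both parts of \eqref{eq:Ksat} follow from a bound on $Q=(SA)^\top SA-A^\top A$, with $A=U_1$ and $A=U_2D_2^{1/2}/\delta_n$ respectively.
For independent Gaussian vectors $g$ and $h$, a high moment of the scalar $g^\top Qh$ controls $\|Q\|_\op$.
Given $g$ and $h$, this scalar is a sum of $s$ independent terms.
After symmetrization, each term has smaller even moments than a multiple of the product of a Bernoulli and two Gaussian variables.
A sum of such products is conditionally Gaussian, so its moments are easy to bound.
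Markov's inequality concludes. See Appendix~\ref{apx:main}.
\end{proof}

\paragraph{On the constants.}
The exponent $sp$ has the right order.
Indeed, $K=e_1e_1^\top$ gives $d_n=n\delta_n^2=1$, and \eqref{eq:Ksat} fails when the first column of $S$ vanishes.
This has probability $(1-p)^s\ge e^{-2sp}$ for $p\le1/2$.
Theorem~\ref{thm:main} also secures the published value of $c$.
The last step of the original proof bounds $5^s$ by $e^{c's\log5}$, where $c'$ is the constant in the exponent of the concentration inequality.
That requires $c'\ge1$, whereas $c'\le1/2$ already for a linear function of a Gaussian variable.

\paragraph{Related works.}
\citet{cnw} observed that the conditions of \citet{yang} can be obtained from a bound on $Q$ in terms of the stable rank of $A$.
They prove such a bound from a subspace embedding estimate and a block decomposition.
In the language of sample covariance matrices, it is the inequality of \citet{kl}, first proved by generic chaining.
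\citet{zhivotovskiy} gave a PAC-Bayesian proof with explicit constants, for $s$ at least four times the stable rank, which $s\ge n\delta_n^2$ does not guarantee.

Closest to our argument is \citet[Theorem~3]{bahmani}, who also tests the error matrix on a Gaussian vector, symmetrizes, and takes a high moment.
He uses the quadratic form $g^\top Qg$.
He bounds it from below by a coupling argument and a Gaussian tail estimate, and from above by the theorem of \citet{latala}, leaving the constant unspecified.
With the bilinear form, the lower bound takes two sentences (Lemma~\ref{lem:probe}), and a termwise comparison replaces Lata{\l}a's theorem (Lemma~\ref{lem:product}).
These steps lose so little that the stated value of $c$ follows.

Several ingredients have earlier sources.
Estimating a supremum by a high moment is classical, see \citet{barvinok} and, for random tensors, \citet{dartois}.
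Termwise comparison with Gaussian moments was used for sketches by \citet{achlioptas}.
For deterministic weights, Lemma~\ref{lem:chi} is a standard estimate, also used by Bahmani.
Comparison with Bernoulli--Gaussian products appears in \citet{jeong}, whose chaining bounds already give the order $d_n/p$ in the Rademacher case, with unspecified constants.
Finally, much sparser embeddings can be analyzed by heavier methods if a polynomially small failure probability is acceptable, see \citet{tikhomirov} and the references there.

\section{Conclusion}

One moment bound, applied at two different orders, gives the $K$-satisfiability of $p$-sparsified sketches, and one projection turns this property into excess risk bounds.
The moment bound only uses that the $R_{ij}$ are symmetric, have unit variance, and have even moments no larger than the Gaussian ones.
Like the original theorem, it does not reach the regime $p<1/s$ explored in the experiments of \citet{elahmad}.

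\appendix

\section{Technical Proofs}

The two proofs below are independent of each other.

\subsection{Proof of Theorem \ref{thm:risk}}\label{apx:risk}

Let $\Pi$ be the orthogonal projection of $\cH$ onto $\cH_S$.
The following lemma is a kernel version of the deterministic range-finder bound of \citet[Theorem~9.1]{hmt}.

\begin{lemma}\label{lem:proj}
If $S$ is $K$-satisfiable for $c$ and $f\in\cB$, then $\frac1n\sum_i\|f(x_i)-\Pi f(x_i)\|_2^2\le\eta^2$.
\end{lemma}

\begin{proof}
Let $r=f-\Pi f\in\cB$, and let $T\in\reals^{n\times d}$ have rows $r(x_i)^\top/\sqrt n$.
By the reproducing property, $r\perp\cH_S$ means $ST=0$.
Projecting $r$ onto the span of all the functions $k(\cdot,x_j)M\alpha$ preserves its sample values and does not increase its norm.
Hence $T=K\Lambda M/\sqrt n$ for some $\Lambda\in\reals^{n\times d}$ with $\|K^{1/2}\Lambda M^{1/2}\|_F\le1$.
Thus $T=U_1V+U_2D_2^{1/2}W$, where $V=U_1^\top T$, and $W=U_2^\top K^{1/2}\Lambda M$ satisfies $\|W\|_F^2\le\|M\|_\op$.
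From \eqref{eq:Ksat} and $ST=0$,
\[
\tfrac12\|V\|_F^2\le\|SU_1V\|_F^2=\|SU_2D_2^{1/2}W\|_F^2\le c^2\delta_n^2\|M\|_\op .
\]
Therefore $\|T\|_F^2\le\|V\|_F^2+\delta_n^2\|W\|_F^2\le\eta^2$.
\end{proof}

We use two standard facts.
First, let $Z=\sup_\Psi(\E-\E_n)[\Psi]$ over a class of functions with values in a common interval of length $2\beta$.
The inequality of \citet{mcdiarmid} gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:mcd}
Z\le\E Z+\beta\sqrt{2\log(1/\delta)/n}.
\end{equation}
Second, let $\varphi(z,x,y)$ be $L$-Lipschitz in $z$ for $\|z\|_2\le\rho$, and let the $\varepsilon_i$ be independent and uniform on $\{\pm1\}^d$.
Symmetrization and the contraction inequality of \citet{maurer} give the first inequality in
\begin{equation}\label{eq:rad}
\E\sup_{f\in\cB}(\E-\E_n)[\varphi(f(x),x,y)]
\le\frac{2\sqrt2L}{n}\,\E\sup_{f\in\cB}\sum_i\varepsilon_i^\top f(x_i)
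\le2\sqrt2L\sqrt{\frac{\kappa\Tr M}{n}}.
\end{equation}
The second holds because the middle supremum equals $\|\sum_ik(\cdot,x_i)M\varepsilon_i\|_\cH$, whose mean square is at most $n\kappa\Tr M$.

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Since $\Pi f^*\in\cH_S\cap\cB$, we have $\E_n[\ell_{\tilde f_s}]\le\E_n[\ell_{\Pi f^*}]+\lambda_n/2$.
By the Lipschitz property, Cauchy--Schwarz and Lemma~\ref{lem:proj}, $\E_n[\ell_{\Pi f^*}]\le\E_n[\ell_{f^*}]+L\eta$.
The functions $\ell_f-\ell_{f^*}$, $f\in\cB$, have values in $[-\beta,\beta]$.
Applying \eqref{eq:mcd} and \eqref{eq:rad} to them proves \eqref{eq:risk}.

For the square loss we use instead, for $f,f'\in\cB$,
\[
\Psi_{f,f'}=\ell_f-\ell_{f^*}-\langle f^*(x)-y,\,f'(x)-f^*(x)\rangle
=\ell_f-\ell_{f'}+\tfrac12\|f'(x)-f^*(x)\|_2^2 .
\]
The inner product has mean zero because $f^*$ minimizes the risk over $\cH$.
So $\E[\Psi_{f,f'}]$ is the excess risk of $f$, while Lemma~\ref{lem:proj} gives $\E_n[\Psi_{\tilde f_s,\Pi f^*}]\le\lambda_n/2+\eta^2/2$.
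The first expression is the sum of an $L$-Lipschitz function of $f(x)$ and one of $f'(x)$.
Two uses of \eqref{eq:rad} thus give $\E Z\le6L\sqrt{\kappa\Tr M/n}$ for this class.
Expanding the squares,
\[
|\Psi_{f,f'}|=\big|\tfrac12\|f(x)\|_2^2+\tfrac12\|f^*(x)\|_2^2-\langle f'(x),f^*(x)\rangle+\langle f'(x)-f(x),y\rangle\big|\le2\rho^2+2\rho=2L\rho .
\]
If the losses lie in $[0,1]$, then $\frac12\|f'(x)-f^*(x)\|_2^2\le2\ell_{f'}+2\ell_{f^*}\le4$, so $\Psi_{f,f'}\in[-1,5]$.
In both cases \eqref{eq:mcd} applies and concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{apx:main}

Throughout, $q\ge1$ is an integer, and $\gamma_j,\gamma_j'$ are standard Gaussian variables, independent of each other and of everything else.
Their moments $m_q=\E\gamma_1^{2q}=1\cdot3\cdots(2q-1)$ satisfy
\begin{equation}\label{eq:m}
m_{2q}\le4^qm_q^2\qquad\text{and}\qquad m_q\ge(2q/e)^q .
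\end{equation}
The first inequality follows from $(4j-3)(4j-1)\le4(2j-1)^2$.
The second follows by summing $\log(2j-1)\ge\frac12\int_{2j-2}^{2j}\log t\,dt$, which holds by concavity.

\subsubsection{A moment bound}

\begin{lemma}\label{lem:probe}
For a fixed matrix $Q$ and independent standard Gaussian vectors $g,h$, we have $m_q^2\,\|Q\|_\op^{2q}\le\E(g^\top Qh)^{2q}$.
\end{lemma}

\begin{proof}
Integrating over $g$ gives $\E(g^\top Qh)^{2q}=m_q\,\E\|Qh\|_2^{2q}$.
If $v$ is a top right singular vector of $Q$, then $\|Qh\|_2\ge\|Q\|_\op|v^\top h|$, and $v^\top h$ is standard Gaussian.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $Z=\sum_jw_j\gamma_j^2$ be a finite sum with independent, possibly constant, weights $w_j\in[0,1]$. Then $\E Z^q\le(\E Z+3q/2)^q$.
\end{lemma}

\begin{proof}
The variable $\xi_j=w_j\gamma_j^2$ satisfies $\E\xi_j^{r+1}\le(\E\xi_j+3r)\,\E\xi_j^r$.
This is an equality for $r=0$, and follows from $m_{r+1}=(2r+1)m_r\le3r\,m_r$ for $r\ge1$.
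By independence, every monomial $P=\prod_j\xi_j^{r_j}$ of degree $r$ then satisfies
\[
\E[ZP]\le\sum_j(\E\xi_j+3r_j)\,\E P=(\E Z+3r)\,\E P .
\]
Since $Z^r$ is a sum of such monomials, $\E Z^{r+1}\le(\E Z+3r)\,\E Z^r$.
Hence $\E Z^q\le\prod_{r=0}^{q-1}(\E Z+3r)$, and the arithmetic--geometric mean inequality concludes.
\end{proof}

\begin{lemma}\label{lem:product}
For a $p$-sparsified sketch $S$ and fixed $u,v\in\reals^n$,
\[
\E\big(\langle Su,Sv\rangle-\langle u,v\rangle\big)^{2q}\le m_q\left(\frac{16\,(sp+3q/2)}{(sp)^2}\right)^{q}\|u\|_2^{2q}\,\|v\|_2^{2q}.
\]
\end{lemma}

\begin{proof}
Assume $\|u\|_2=\|v\|_2=1$, and set $a=\sqrt{sp}\,Su$ and $b=\sqrt{sp}\,Sv$.
The pairs $(a_i,b_i)$ are independent, and $\E\langle a,b\rangle=sp\,\langle u,v\rangle$.
We use twice the following consequence of the multinomial formula: an even moment of a sum of independent symmetric variables is a polynomial, with nonnegative coefficients, in the even moments of the summands.

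First take the sum $a_i=\sum_jB_{ij}R_{ij}u_j$ and an integer $r\ge1$.
Each term in the expansion of $\E a_i^{2r}$ contains at least one Bernoulli variable, hence a factor $p$.
The even moments of $R_{ij}$ are at most those of $\gamma_j$.
Therefore $\E a_i^{2r}\le p\,\E(\sum_j\gamma_ju_j)^{2r}=p\,m_r$, and likewise for $b_i$.

Next let $(a',b')$ be an independent copy of $(a,b)$.
The variables $\zeta_i=a_ib_i-a_i'b_i'$ are independent and symmetric.
Let $B_1,\dots,B_s$ be independent Bernoulli variables of parameter $p$.
Convexity, Cauchy--Schwarz and \eqref{eq:m} give
\[
\E\zeta_i^{2r}\le4^r\,\E(a_ib_i)^{2r}\le4^rp\,m_{2r}\le16^rp\,m_r^2=\E(4B_i\gamma_i\gamma_i')^{2r}.
\]
By Jensen's inequality, this comparison, and integration over the $\gamma_i'$,
\[
\E\big(\langle a,b\rangle-\E\langle a,b\rangle\big)^{2q}
\le\E\Big(\sum_i\zeta_i\Big)^{2q}
\le\E\Big(4\sum_iB_i\gamma_i\gamma_i'\Big)^{2q}
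=16^qm_q\,\E\Big(\sum_iB_i\gamma_i^2\Big)^q .
\]
Lemma~\ref{lem:chi} bounds the last expectation by $(sp+3q/2)^q$. Divide by $(sp)^{2q}$.
\end{proof}

Now let $A$ be a fixed matrix with $n$ rows such that $\|A\|_\op\le1$ and $\|A\|_F^2\le q$.
Set $Q=(SA)^\top SA-A^\top A$ and $\theta=q/(sp)$, and take $g,h$ independent of $S$.
Lemma~\ref{lem:chi}, with the eigenvalues of $A^\top A$ as weights, gives $\E\|Ag\|_2^{2q}\le(5q/2)^q$.
Apply Lemma~\ref{lem:probe} given $S$, then Lemma~\ref{lem:product} given $u=Ag$ and $v=Ah$, and finally \eqref{eq:m}:
\begin{equation}\label{eq:key}
\E\|Q\|_\op^{2q}
\le\frac{\E(g^\top Qh)^{2q}}{m_q^2}
\le\frac1{m_q}\left(\frac{16\,(sp+3q/2)}{(sp)^2}\right)^{q}\Big(\frac{5q}{2}\Big)^{2q}
\le\Big(50e\,\theta\big(1+\tfrac32\theta\big)\Big)^q .
\end{equation}

\subsubsection{The two claims of $K$-satisfiability}

\paragraph{First claim.}
Take $A=U_1$ and $q=\lfloor sp/1500\rfloor$.
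Then $q\ge d_n=\|A\|_F^2$ and $\theta\le1/1500$.
By Markov's inequality and \eqref{eq:key},
\[
\Prob\big\{\|Q\|_\op>\tfrac12\big\}\le\Big(\frac{200e\cdot1.001}{1500}\Big)^q\le e^{-q}\le e^{1-sp/1500}.
\]

\paragraph{Second claim.}
There is nothing to prove if $d_n=n$. Otherwise take $A=U_2D_2^{1/2}/\delta_n$ and $q=s$.
Since $\mu_j\le\delta_n^2$ for $j>d_n$, we have $\|A\|_\op\le1$, and \eqref{eq:radius} gives $\|A\|_F^2\le n\delta_n^2\le s$.
Here $\theta=1/p$, so the right-hand side of \eqref{eq:key} is at most $(125e/p^2)^s$, and
\[
\Prob\big\{\|Q\|_\op>20/p\big\}\le(125e/400)^s\le e^{-s/7}.
\]
Outside this event, $\|SA\|_\op^2\le\|A\|_\op^2+\|Q\|_\op\le1+20/p$.

\medskip
The two failure probabilities add up to at most $(e+1)e^{-sp/1500}\le4e^{-sp/1500}$, which proves Theorem~\ref{thm:main}.\qed

\section{On the boundedness of the loss}\label{apx:bounded}

The last term of \eqref{eq:risk} has to depend on the scale of the loss.
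Take $k\equiv1$, $M=1$, $\lambda_n=1/n$ and $\ell(z,y)=L|z-y|$ with $L\ge1$.
Let $y=1$ with probability $3/4$ and $y=-1$ otherwise.
Then $f^*=1$ and $\delta_n^2=1/n$. The matrix $S=U_1^\top$ is $K$-satisfiable for $c=1$, and $|\tilde f_s|\le1$ for every sample.
With probability $4^{-n}$ all the labels equal $-1$, in which case $\tilde f_s=-1$ and the excess risk is $L$.
For $\delta=4^{-n}/2$, a bound whose last term is $2\sqrt{8\log(4/\delta)/n}$, as in Theorem~2 of \citet{elahmad}, is $O(1+L/\sqrt n)$.
This is smaller than $L$ when $n$ and $L$ are large.

\end{document}
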